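# Mirror Descent for Sparse Phase Retrieval Below the Quadratic Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-time mirror descent with the hypentropy mirror map, applied to the unregularized quartic risk of sparse phase retrieval. Wu and Rebeschini proved that it recovers a $k$-sparse unit vector in $\mathbb R^n$ from $O(k^2\log^2n+\log^5n)$ Gaussian measurements if every non-zero entry has modulus at least of order $1/\sqrt k$. We show that the same algorithm recovers any $k$-sparse signal from $\Psi=\max_{p\le k}p/E_p^2$ measurements, up to logarithmic factors, where $E_p$ is the fraction of the energy in the $p$ largest entries. The quantity $\Psi$ is at most $k^2$, and it is of order $k$ already when the sorted entries decay like $i^{-1/4}$. The error decreases like $1/t$ to a prescribed precision and stays small at all later times. We also prove linear convergence from $O(k^2\log n+\log^3n)$ measurements, again with no assumption on the smallest entry.

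## 1 Introduction

Mirror descent [1] replaces the Euclidean geometry of gradient descent by that of a convex potential, the mirror map. With the hypentropy mirror map [2], it favors sparse solutions although nothing in the objective asks for them. This effect is well understood in linear regression [3, 4]. Much less is known when the objective is not convex.

Sparse phase retrieval is a basic test case. The task is to recover a $k$-sparse unit vector $x^\star\in\mathbb R^n$ from the squares of $m$ Gaussian linear measurements. Thresholded Wirtinger flow succeeds with order $k^2\log n$ measurements [5]. Later spectral methods exploit the shape of the signal. Cai, Li and You [6] obtained order $k(x^\star_{max})^{-2}\log n$, where $x^\star_{max}=\|x^\star\|_\infty$. The best published signal-dependent bound known to us is
$$\min_{p\le k}\max\{p^2/E_p^2,\;k/E_p\}\,\log n,$$
proved by Xu, Zhang and Wang [7] for complex Gaussian measurements. All these methods select coordinates explicitly.

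Wu and Rebeschini proposed Hadamard Wirtinger flow [8], which starts from one coordinate and uses neither thresholding nor a penalty. In [9, Theorem 2] they analyzed its continuous-time counterpart, hypentropy mirror descent. They later treated noise and discrete time [10]. Both analyses require $m\gtrsim\max\{k^2\log^2n,\log^5n\}$ and a smallest non-zero entry $x^\star_{min}\gtrsim1/\sqrt k$. Remark 1 of [9] leaves two questions open. Does the sample size decrease when $x^\star_{max}$ is large, as the experiments in [8] suggest? Can $k^2\log^2n$ be replaced by $k^2\log n$?

### 1.1 Our contributions

We answer both questions affirmatively and remove the assumption on $x^\star_{min}$. The loss, the mirror map and the initialization are those of [9].

Theorem 2 shows that $\widetilde O(k(x^\star_{max})^{-2})$ measurements suffice, where $\widetilde O$ hides logarithmic factors. It also shows that $\widetilde O(\Psi)$ measurements suffice. Up to logarithmic factors, this second requirement never exceeds that of [7], and for some signals it is smaller by a factor $k^{1/3}$. The algorithm needs no knowledge of $k$ or of the profile of the signal, and no early stopping.

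Theorem 3 gives all the conclusions of [9, Theorem 2], with a shorter warm-up period, from $O(k^2\log n+\log^3n)$ measurements.

The quantity $\Psi$ was introduced by Xu, Wang and Eldar [11] for an iterative support selection method in sparse PCA. From [9] we take the strategy of showing that the Bregman divergence to the signal decreases along the trajectory. Bounding a norm of the iterate by pairing it with the accumulated gradient is an idea from the analysis of Bregman iteration [12]. The last stage of our proof uses the null space argument of compressed sensing [13]. The main new work is to control the trajectory when the empirical gradient is not uniformly close to its mean.

## 2 Preliminaries

For $\mathcal J\subseteq\{1,\dots,n\}$, the vector $x_{\mathcal J}$ agrees with $x$ on $\mathcal J$ and vanishes elsewhere. We assume $n\ge2$.

### 2.1 Mirror descent

Given a mirror map $\Phi$ and an objective $F$, continuous-time mirror descent solves
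$$\frac d{dt}\nabla\Phi(X(t))=-\nabla F(X(t)).\tag{1}$$
The Bregman divergence of $\Phi$ is $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$.

### 2.2 Sparse phase retrieval

The signal $x^\star$ is fixed and has support $\mathcal S$ of size $k$. We observe a matrix $A$ with independent rows $A_j\sim\mathcal N(0,I_n)$, and $Y_j=(A_j^Tx^\star)^2$ for $j\le m$. The empirical risk is
$$F(x)=\frac1{4m}\sum_{j=1}^m\big((A_j^Tx)^2-Y_j\big)^2.\tag{2}$$
We normalize $\|x^\star\|_2=1$. Errors are measured by $\operatorname{dist}(x,x^\star)=\min_\pm\|x\mp x^\star\|_2$ and $\operatorname{dist}_\Phi(x^\star,x)=\min_\pm D_\Phi(\pm x^\star,x)$. Let $E_p$ be the sum of the $p$ largest values of $(x_i^\star)^2$, and let
$$\Psi=\max_{1\le p\le k}\frac p{E_p^2}.\tag{3}$$

## 3 The algorithm

We run (1) on the risk (2) with the hypentropy mirror map
$$\Phi(x)=\sum_{i=1}^n\Big(x_i\operatorname{arcsinh}(x_i/\beta)-\sqrt{x_i^2+\beta^2}\Big),\qquad\beta>0,\tag{4}$$
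from the initial point
$$X(0)=\Big(\frac1{3m}\sum_{j=1}^mY_j\Big)^{1/2}e_{i_0}.\tag{5}$$
Following [8], one can take for $i_0$ a maximizer of $\sum_jY_jA_{ji}^2$. On the events of the theorems below, this choice satisfies $|x^\star_{i_0}|\ge x^\star_{max}/2\ge1/(2\sqrt k)$; see Appendix C.

The population risk $f=\mathbb EF$ has gradient
$$\nabla f(x)=\kappa x-2\rho x^\star,\qquad\text{where }\kappa=3\|x\|_2^2-1,\quad\rho=\langle x,x^\star\rangle.\tag{6}$$
Its saddle points are given by $\kappa=\rho=0$. When $x^\star_{max}$ is small, the algorithm starts close to them.

## 4 Main results

The first lemma compares $\Psi$ with the quantities in earlier bounds. It is proved in Appendix A.

**Lemma 1.** *For every $k$-sparse unit vector,*
$$\max\{k,(x^\star_{max})^{-4}\}\le\Psi\le\min_{p\le k}\max\{p^2/E_p^2,\;k/E_p\}\le k(x^\star_{max})^{-2}\le k^2.$$

In both theorems $X(t)$ is defined by (1), (2), (4) and (5), and
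$$\lambda=\log(mn),\qquad L=\log(1/\beta),\qquad\delta=n\sqrt\beta.$$

**Theorem 2.** *There are universal constants $c_1,c_2,c_3>0$ such that the following holds. Let $x^\star$ be any $k$-sparse unit vector, let $L\ge c_1\lambda^2$, and assume one of the following:*

*(a) $m\ge c_1k(x^\star_{max})^{-2}\lambda^6$, in which case put $T=L\sqrt k/x^\star_{max}$;*

*(b) $m\ge c_1\Psi L^5$, in which case put $T=\lambda L^2\sqrt\Psi$.*

*Then, with probability at least $1-c_2n^{-10}$, for every $i_0$ with $|x^\star_{i_0}|\ge x^\star_{max}/2$ and all $t\ge c_3T$,*
$$\operatorname{dist}(X(t),x^\star)\le c_3\frac Tt+(mn)^{-10},\tag{7}$$
$$\operatorname{dist}(X(t),x^\star)\le c_3(mn)^{46}\frac Tt+3\delta.\tag{8}$$

**Theorem 3.** *For each $\gamma\in(0,1]$ there are constants $c_1,c_2,c_3>0$ such that the following holds. Let $x^\star$ be any $k$-sparse unit vector, let $m\ge c_1\max\{k^2\log n,\log^3n\}$ and $\beta\le1/(c_1n^4)$. Put*
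$$T_1=c_3L\sqrt k/x^\star_{min},\qquad T_2=\inf\{t>0:\operatorname{dist}_\Phi(x^\star,X(t))\le2\delta\}.$$
*Then, with probability at least $1-c_2n^{-10}$, for every $i_0$ with $|x^\star_{i_0}|\ge\gamma/\sqrt k$,*
$$\|X_{\mathcal S^c}(t)\|_1\le\delta\qquad\text{for }t\le T_2,\tag{9}$$
$$\operatorname{dist}_\Phi(x^\star,X(t))\le c_3kL^2/t\qquad\text{for }c_3L\sqrt k/|x^\star_{i_0}|\le t\le T_2,\tag{10}$$
$$\operatorname{dist}_\Phi(x^\star,X(t))\le x^\star_{min}\,e^{-x^\star_{min}(t-T_1)/4}\qquad\text{for }T_1\le t\le T_2.\tag{11}$$

The idea of the proofs is as follows. With fewer than $k^2$ measurements, a sparse vector can align with a few rows of $A$ and have a very large empirical fourth moment. We keep this excess as a separate quantity, which enters the risk with a favorable sign. The remaining error is of order $\|x\|_1\sqrt{\lambda/m}$, so we must show that $\|X(t)\|_1$ grows no faster than the algorithm makes progress. Under (a), and in Theorem 3, the equation for the single coordinate $i_0$ supplies the integral bound that is needed. Under (b), we bound $\|X(t)\|_1$ by the drop of the risk below the level of the saddle points, and show that this drop doubles at regular intervals. Near the signal, gaps between Gaussian order statistics show that only few off-support coordinates matter. The details are in Appendix C.

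**Convergence of mirror descent.** If $x^\star_{min}\ge\gamma/\sqrt k$, Theorem 3 allows every $i_0\in\mathcal S$ and implies [9, Theorem 2]. The warm-up time is $O(kL)$ in place of $O(kL\log(kL))$. At the smaller sample sizes of Theorem 2 we prove only the rate $1/t$, and we do not prove (9). On the other hand, (7) and (8) hold with no upper limit on $t$.

**Role of the mirror map parameter.** By (8), the limiting error is at most $3n\sqrt\beta$. Condition (a) does not involve $\beta$, so one sample size serves for every precision. Under (b), the choice $L=c_1\lambda^2$ gives a sample size of order $\Psi\lambda^{10}$ and a limiting error that decays faster than any power of $n$. We have not optimized the logarithmic exponents.

**Scaling with signal magnitude.** For a signal of general norm, the theorems apply after dividing $x^\star$, $X$ and $\beta$ by $\|x^\star\|_2$ and multiplying $t$ by $\|x^\star\|_2^3$.

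**Remark 1 (On sample complexity).** If the sorted non-zero entries are proportional to $i^{-\alpha}$, then $\Psi\asymp k^{\max\{1,2-4\alpha\}}$. For $\alpha=1/4$ we have $E_p\asymp\sqrt{p/k}$ and $x^\star_{min}\asymp1/\sqrt k$. The requirements, without logarithmic factors, are then as follows.

| Method | Measurements |
|---|---|
| Mirror descent [9, 10] | $k^2$ |
| Truncated power method [6] | $k^{3/2}$ |
| Generalized exponential spectral pursuit [7] | $k^{4/3}$ |
| Mirror descent, Theorem 2(b) | $k$ |

## 5 Conclusion

Unregularized mirror descent adapts to the whole energy profile of a sparse signal. It needs no lower bound on the non-zero entries, and a mild decay of the entries makes its sample complexity nearly linear in $k$. Our results concern noiseless measurements and continuous time. We leave open whether convergence is linear at the sample sizes of Theorem 2, and whether (b) can be made independent of $\beta$.

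# Appendix

Appendix A proves Lemma 1. Appendix B states the supporting lemmas, Appendix C proves Theorems 2 and 3, and Appendix D proves the supporting lemmas. Appendix E states the results quoted from the literature.

**Conventions.** After changing the sign of $x^\star$ if necessary, $\mu:=x^\star_{i_0}>0$. In Theorem 2 we put $\gamma=1/2$, so that always $\mu\ge\gamma/\sqrt k$. Constants $c,C$ depend at most on $\gamma$. The letter $\epsilon$ denotes a quantity, changing from line to line, that can be made as small as required by increasing $c_1$, which is chosen last.

Let $\eta=\sqrt{\lambda/m}$. The hypotheses of either theorem, with Lemma 1, give
$$\lambda^3\le\epsilon m,\qquad\eta\le\epsilon\mu^2,\qquad\eta\sqrt k\le\epsilon,\qquad\delta\le\epsilon.$$
Since $k\le n$, those of Theorem 3 also give $k^2\lambda+k\lambda^2\le\epsilon m$.

For $x\in\mathbb R^n$ write $h=x-x^\star$, $u=Ax$ and $v=Ax^\star$. Products of vectors in $\mathbb R^m$ are entrywise, $\hat{\mathbb E}$ is the average of the $m$ entries, and $|g|_p=(\hat{\mathbb E}|g|^p)^{1/p}$. The symbol $\mathbb E$ denotes the corresponding Gaussian expectation with $x$ held fixed. In addition to $\rho$ and $\kappa$ from (6), define
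$$G=\tfrac12\hat{\mathbb E}u^2v^2-\tfrac14\hat{\mathbb E}u^4-\tfrac1{12},\qquad Q=\langle\nabla F(x),x\rangle,\qquad P=\big(\hat{\mathbb E}u^4-3\|x\|_2^4\big)_+,$$
$$Z=\nabla\Phi(x)=\operatorname{arcsinh}(x/\beta),\qquad N=\sum_i\sqrt{x_i^2+\beta^2},\qquad D=D_\Phi(x^\star,x).$$
The sum $F+G$ does not depend on $x$, and $\mathbb EG=\rho^2-\kappa^2/12$. An argument $t$ means evaluation at $X(t)$.

## A Proof of Lemma 1

The first inequality comes from $p=k$ and $p=1$ in (3). For the second, fix $p$. If $q\le p$, then $E_q\ge qE_p/p$, so $q/E_q^2\le p^2/E_p^2$. If $p\le q\le k$, then $E_q\ge E_p$ and $E_q\ge q/k$, so $q/E_q^2\le k/E_p$. The last two inequalities follow by taking $p=1$ and using $E_1\ge1/k$. ∎

## B Supporting lemmas

We begin with elementary facts. Differentiation of (1) and the Cauchy–Schwarz inequality give
$$\dot D=-\langle\nabla F,h\rangle,\qquad\dot N=-Q,\qquad\dot G=-\dot F=\sum_i\sqrt{X_i^2+\beta^2}\,(\nabla F)_i^2\ge\frac{Q^2}N.\tag{12}$$
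Since $-Q\le\hat{\mathbb E}v^4/4$, the solution exists for all time.

If $|x_i|\le2$, then $|Z_i|\le3L/2$. If $|Z_i|\le\alpha L$, then $|x_i|\le\beta^{1-\alpha}$. Taking $\alpha=1/2$ gives, for every index set $\mathcal J$,
$$\langle Z_{\mathcal J},x_{\mathcal J}\rangle\ge\tfrac L2\big(\|x_{\mathcal J}\|_1-\delta\big).\tag{13}$$
As in [9, Lemma 1], $D=\sum_i\int_{x_i^\star}^{x_i}(z-x_i^\star)(z^2+\beta^2)^{-1/2}dz$. Bounding the integrands yields
$$D\le\|h_{\mathcal S^c}\|_1+\begin{cases}3L\|h_{\mathcal S}\|_1&\text{if }\|x\|_\infty\le2,\\ \|h\|_2^2/x^\star_{min}&\text{if }\|h\|_2\le x^\star_{min}/2.\end{cases}\tag{14}$$
Finally, if $\dot D\le-F$ and $D\le B\sqrt F$ on $[\tau,t]$, then
$$D(t)\le\frac{B^2}{t-\tau},\qquad\sqrt{F(t)}\le\frac{2B}{t-\tau}.\tag{15}$$
The first bound follows from $\dot D\le-D^2/B^2$. The second follows from $F(t)(t-\tau)/2\le D((t+\tau)/2)$, which holds because $F$ is non-increasing.

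Let $w_p$ be the restriction of $x^\star$ to its $p$ largest entries in modulus, divided by $\sqrt{E_p}$. Thus $w_k=x^\star$. Let $\mathcal V$ consist of the vectors $\pm e_i$ and $\pm w_p$. Put $\omega(x)=\eta$ for $x\in\mathcal V$, and otherwise
$$\omega(x)=\eta+\min\big\{\eta\|x\|_1,\ \sqrt{k/m}+\eta\|x_{\mathcal S^c}\|_1\big\}.$$

**Lemma 4.** *Let $m\ge C\lambda^3$. With probability at least $1-Cn^{-10}$, the following holds for all vectors $x,x^1,\dots,x^4$ with Euclidean norm at most $2$ and $\omega(\cdot)\le1$. Write $u_r=Ax^r$, $\bar\omega=\max_r\omega(x^r)$ and $\Delta=|(\hat{\mathbb E}-\mathbb E)u_1u_2u_3u_4|$.*

*(a) $\hat{\mathbb E}u^4\ge3\|x\|_2^4-C\omega(x)$.*

*(b) $\Delta\le C\bar\omega+C\prod_{r=1}^4\big(P(x^r)+\omega(x^r)+\bar\omega^2\big)^{1/4}$.*

*(c) If $x^4\in\mathcal V$, then $\Delta\le C\bar\omega+C\sqrt\lambda\,\bar\omega\prod_{r=1}^2(P(x^r)+\bar\omega)^{1/4}$. If also $x^3\in\mathcal V$, then $\Delta\le C(\bar\omega+\lambda\bar\omega^2)$.*

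*(d) If $x$ is supported on $\mathcal S$, then $P(x)\le C\big(\omega(x)+(k+\lambda)\omega(x)^2\big)$.*

By (c), $\Delta\le C\eta$ when all four vectors lie in $\mathcal V$, so $P\le C\eta$ on $\mathcal V$. Since $\langle\nabla F(x),w\rangle=\hat{\mathbb E}(u^3-v^2u)(Aw)$, part (c) also gives
$$|\langle\nabla F(x)-\nabla f(x),w\rangle|\le C\omega(x)\Big(1+\sqrt{\lambda(P(x)+\omega(x))}\Big),\qquad w\in\mathcal V.\tag{16}$$
The next two lemmas hold on the event of Lemma 4.

**Lemma 5.** *There is a universal constant $\theta_1\in(0,1/20]$ such that, if $0<\|h\|_2^2\le20\theta_1$ and $\lambda\,\omega(h/\|h\|_2)^2\le\theta_1$, then*
$$\langle\nabla F(x),h\rangle\ge\max\{F(x),\|h\|_2^2/2\}\qquad\text{and}\qquad F(x)\ge\|h\|_2^2/4.$$

For a constant $\theta_0>0$, call $x$ *admissible* if
$$\|x\|_2\le2,\qquad\rho\ge0,\qquad G\ge\mu^2/4,\qquad\eta(1+\|x\|_1)\le\theta_0\rho^2.$$

**Lemma 6.** *If the universal constant $\theta_0$ is small enough, every admissible $x$ satisfies*
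$$\|x\|_2<2,\qquad\rho\ge\mu/3,\qquad G\le\tfrac43\rho^2,\qquad|\kappa|\le4\rho,\qquad P\le7\rho^2,\tag{17}$$
$$|\kappa+6\rho^2-12G-3Q|\le\rho^2.\tag{18}$$
*Moreover, $\langle\nabla F(x),h\rangle\ge c\rho$ if $F(x)\ge\theta_1$, and $\|h\|_2^2\le10\theta_1$ if $F(x)\le\theta_1$.*

The last lemma bounds the effective number of off-support coordinates.

**Lemma 7.** *Let $m\ge C\lambda^3$ and $L\ge C\lambda^2$. With probability at least $1-Cn^{-10}$, for all $x\in\mathbb R^n$ and $\xi\in\mathbb R^m$ with $Z_{\mathcal S^c}=(A^T\xi/m)_{\mathcal S^c}$,*
$$\|x_{\mathcal S^c}\|_1\le C\big(1+\lambda|\xi|_{4/3}/L\big)\|x_{\mathcal S^c}\|_2+\delta.$$

## C Proofs of Theorems 2 and 3

We work on the event of Lemma 4 and assume $|\hat{\mathbb E}v^2-1|\le C\eta$. For Theorem 2 we also assume the conclusion of Lemma 7, and that $\min_j|v_j|$ and the smallest non-zero singular value of $A$ are at least $\zeta=(mn)^{-11}$. By standard Gaussian bounds and Theorem 10, all this has probability at least $1-Cn^{-10}$. The rest of the argument is deterministic.

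Lemma 4(c) gives $\frac1m\sum_jY_jA_{ji}^2=1+2(x^\star_i)^2+O(\eta)$ for all $i$. This justifies the rule for $i_0$ in Section 3.

### Stage (i): reaching a neighborhood of the signal

Lemma 4(c) gives $G(0)=\mu^2/3+O(\eta)$ and $F+G=2/3+O(\eta)$. Hence $X(0)$ is admissible and $F(0)>\theta_1$, and $F,G\le1$ along the trajectory. In particular $|u|_4^2\le|v|_4^2+2\sqrt F\le C$ at all times. Also $N(0)\le1$ and $D(0)\le6L\sqrt k$.

Let $\tau$ be the largest time such that $X$ is admissible and $F\ge\theta_1$ on $[0,\tau]$. There $\dot D\le-c\rho$ and $\rho\ge\mu/3$ by Lemma 6, so
$$D(\tau)+\int_0^\tau\rho\le CL\sqrt k,\qquad\tau\le CL\sqrt k/\mu.\tag{19}$$
We will prove that
$$\eta(1+N)\le\epsilon\rho^2\quad\text{on }[0,\tau].\tag{20}$$
By (17), (20) and the monotonicity of $G$, admissibility then persists beyond $\tau$. Therefore
$$F(\tau)=\theta_1,\qquad\|h(\tau)\|_2^2\le10\theta_1.\tag{21}$$

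**Case 1: Theorem 2(a) and Theorem 3.** We claim that on $[0,\tau]$, for a large constant $K$,
$$1+N\le K\sqrt k\,\rho,\qquad\text{and in Theorem 3 also }\|Z_{\mathcal S^c}\|_\infty\le L/16.\tag{22}$$
Since $\sqrt k\rho\ge\gamma/3$, these inequalities are strict at time $0$. It suffices to assume them on $[0,t]$ and show that they are strict at $t$.

*Step 1: The gradient error.* Put $\nu=\mu$ in Theorem 2(a) and $\nu=\gamma/\sqrt k\le\mu$ in Theorem 3. On $[0,t]$,
$$\omega(X)\le\eta(1+N)\le\epsilon\nu\rho,\qquad\sqrt\lambda\,\omega(X)\le\epsilon\nu.\tag{23}$$
In Theorem 2(a), both bounds follow from $\sqrt{\lambda k}\,\eta\le\epsilon\mu$. In Theorem 3, the first follows from $k\eta\le\epsilon$, and the second from $\omega(X)\le\sqrt{k/m}+2\eta$. By (16) and (17),
$$\|\nabla F(X)-\nabla f(X)\|_\infty\le\epsilon\nu\rho.\tag{24}$$

*Step 2: An integral bound from the coordinate $i_0$.* Let $y=X_{i_0}$. By (6) and (24),
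$$\dot y\ge\sqrt{y^2+\beta^2}\,(\mu\rho-\kappa y).$$
So $y$ stays positive, and $\Theta=\int_y^\infty z^{-1}(z^2+\beta^2)^{-1/2}dz$ satisfies $\dot\Theta\le\kappa$. Since $0<\Theta\le1/y$ and $y(0)\ge1/2$, we get $\int_0^t\kappa\ge-2$. By (18) and (12), $\kappa\le12G-3\dot N-5\rho^2$. Integration gives
$$5\int_0^t\rho^2\le5+12\int_0^tG.$$
For $s\le t$ we have $G(s)\le\sqrt{G(s)G(t)}\le\frac43\rho(s)\rho(t)$. With (19), this yields
$$\int_0^t\rho^2\le CL\sqrt k\,\rho(t).\tag{25}$$

*Step 3: The $\ell_1$ norm.* For $s\le t$, apply Lemma 4(b) to $(X(s),X(s),X(s),X(t))$ and to $(X(s),x^\star,x^\star,X(t))$. By (23) and $\mu\le3\rho$, we have $\bar\omega\le\rho(s)\rho(t)$. So, by (17), the first three factors of the product are at most $C\rho(s)^{1/2}$ and the last is at most $C\rho(t)^{1/2}$. Also $|\kappa|\le C\rho^2+3|Q|$ by (17) and (18). Together with (6), this gives
$$|\langle\nabla F(X(s)),X(t)\rangle|\le C\big(|Q(s)|+\rho(s)^2+\rho(s)\rho(t)\big).$$
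By (12), (19) and (22),
$$\int_0^t|Q|\le\Big(G(t)\int_0^tN\Big)^{1/2}\le C\sqrt{KLk}\,\rho(t).$$
Now pair $Z(t)=Z(0)-\int_0^t\nabla F$ with $X(t)$. By (13), (19) and (25),
$$\tfrac L2\big(\|X(t)\|_1-\delta\big)\le3L+C\sqrt K\,L\sqrt k\,\rho(t).$$
Since $N\le\|X\|_1+n\beta$, it follows that $1+N(t)\le C\sqrt K\sqrt k\,\rho(t)$, with $C$ independent of $K$. The first inequality in (22) is thus strict if $K>C^2$.

*Step 4: Off-support coordinates in Theorem 3.* For $i\notin\mathcal S$, (22) gives $|X_i|\le\sqrt\beta$. By (17) and (24), $|\dot Z_i|\le4\rho\sqrt\beta+\epsilon\rho/\sqrt k$. Hence $|Z_i(t)|\le\epsilon L$ by (19).

This proves (22). Then (20) follows from (23).

**Case 2: Theorem 2(b).** Let $T_*=KL^2\sqrt\Psi$ for a large constant $K$. The hypotheses give $\sqrt\lambda\,\eta T_*\le\epsilon$, and Lemma 1 gives $T_*G(0)\ge1$. Split $[0,\tau]$ at the times when $G$ first reaches $g_r=2^rG(0)$. There are at most $C\lambda$ intervals, and $g_r\le G\le2g_r$ on interval $r$. We claim that each has length less than $T_*$.

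Suppose that interval $r$ is the first for which this fails. Let $I$ be its initial segment of length $T_*$, and let $g=g_r$. By (12), $|\frac d{dt}\sqrt N|\le\frac12\dot G^{1/2}$. Applying the Cauchy–Schwarz inequality on each interval, we find that on $I$
$$\sqrt N\le1+\tfrac12\sum_{j\le r}\sqrt{T_*g_j}\le3\sqrt{T_*g}.\tag{26}$$
Consequently $\sqrt\lambda\,\omega(X)\le\epsilon g$ on $I$, and $\int_I|Q|\le3T_*g$. Moreover $\rho\ge\sqrt{3g/4}$ on $I$, so (19) gives $T_*\sqrt g\le CL\sqrt k$. As $\Psi\ge k$, this means
$$L^2g\le C/K^2.\tag{27}$$

Let $p=\min\{k,\lceil(200T_*g)^2\rceil\}$. The entries of $x^\star$ outside its $p$ largest have modulus at most $\sqrt{E_p}/(200T_*g)$. Hence (26) gives
$$\rho\le\sqrt{E_p}\,\big(\langle X,w_p\rangle+9/200\big)\quad\text{on }I.$$
We bound $\kappa\langle X,w_p\rangle$ by (18), using $|\langle X,w_p\rangle|\le2$.

- If $\langle X,w_p\rangle\ge0$, then $\kappa\le12G+3Q$ gives $\kappa\langle X,w_p\rangle\le48g+6|Q|$.
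- If $\langle X,w_p\rangle<0$, then $14\rho\le\sqrt{E_p}$, and $\kappa\ge3Q-7\rho^2$ gives $\kappa\langle X,w_p\rangle\le6|Q|+\rho\sqrt{E_p}$.

By (6) and (16), it follows that
$$\frac d{dt}\langle Z,w_p\rangle\ge\rho\sqrt{E_p}-Cg-6|Q|\quad\text{on }I.$$
The increment of $\langle Z,w_p\rangle$ over $I$ is at most $3L\sqrt p\le CLT_*g$. Integrating, we obtain $\sqrt{gE_p}\le CLg$, that is, $E_p\le CL^2g$ with $C$ independent of $K$.

For large $K$ this is impossible. If $p=k$, then $E_p=1$, which contradicts (27). If $p<k$, then $E_p\ge\sqrt{p/\Psi}\ge200KL^2g$.

The claim follows, and $\tau\le C\lambda T_*$. The bound (26) now holds on every interval, so $\eta(1+N)\le10\eta T_*G\le\epsilon\rho^2$. This is (20).

### Stage (ii) for Theorem 2: reaching polynomially small error

In both cases of Theorem 2 we have shown $\tau\le CT$, and $T\ge L\sqrt k$. Write
$$Z(t)=Z(0)+A^T\xi(t)/m,\qquad\xi(t)=-\int_0^t(u^2-v^2)u.$$
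By Hölder's inequality, $|\dot\xi|_{4/3}\le|u^2-v^2|_2|u|_4\le C\sqrt F$. So $|\xi(\tau)|_{4/3}\le CT$.

Let $W=K'(T+\lambda L\sqrt k)$ for a large constant $K'$. Either of (a) and (b), with $L\ge c_1\lambda^2$, gives
$$\lambda^4(W/L)^2\le\epsilon m,\qquad\delta\le(mn)^{-40}.\tag{28}$$
Let $\tau'$ be the first time after $\tau$ at which $\sqrt F=(mn)^{-35}$, or $\|h\|_2^2=20\theta_1$, or $|\xi|_{4/3}=W$.

On $[\tau,\tau']$ we have $(mn)^{-35}\le\sqrt F\le C|Ah|_4\le C\|h\|_1$, so $\delta\le\|h\|_1/2$. As $Z_{\mathcal S^c}(0)=0$, Lemma 7 applies. With $\|h_{\mathcal S}\|_1\le\sqrt k\|h\|_2$, it gives
$$\|h\|_1\le C(\lambda W/L)\|h\|_2.$$
By (28), Lemma 5 applies. Hence $\dot D\le-F$ and $\|h\|_2^2\le4F\le4\theta_1$. By (14), $D\le B\sqrt F$, where
$$B=C(L\sqrt k+\lambda W/L)\le CT.$$
Now (15) gives $\sqrt{F(t)}\le\min\{1,2B/(t-\tau)\}$. So $\tau'-\tau\le2B(mn)^{35}$ and $\int_\tau^{\tau'}\sqrt F\le C\lambda B$. It follows that
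$$|\xi(\tau')|_{4/3}\le CT+C\lambda L\sqrt k+C\lambda^2W/L<W,$$
if first $K'$ and then $c_1$ are large enough. Only the first stopping condition can therefore hold at $\tau'$, and
$$\sqrt{F(\tau')}=(mn)^{-35},\qquad\|h(t)\|_2\le2\sqrt{F(t)}\le\frac{CT}{t-\tau}\quad\text{for }\tau<t\le\tau'.\tag{29}$$

### Stage (iii) for Theorem 2: all later times

By (29), $|u_j-v_j|<\zeta/2\le|v_j|/2$ for every $j$ at time $\tau'$. The inequality $|u_j-v_j|<|v_j|/2$ persists, since equality at a later time would give
$$\tfrac34\zeta^2\le|u_j^2-v_j^2|\le2\sqrt{mF}\le2\sqrt m\,(mn)^{-35}.$$
So for $t\ge\tau'$ we have $u_j(u_j+v_j)\ge(u_j+v_j)^2/4$ and $|u_j+v_j|\ge\zeta$. These imply $\dot D\le-F$ and $\|Ah\|_2\le2\sqrt{mF}/\zeta$.

Write $h=h'+h''$ with $h'\in\ker A$ and $h''\perp\ker A$. Then $\|h''\|_1\le2\sqrt{mnF}/\zeta^2$. We also have $\|h'_{\mathcal S}\|_1\le\|h'\|_1/14$. Otherwise $\omega(h'/\|h'\|_2)\le15\eta\sqrt k$, and Lemma 4(a) would give $Ah'\ne0$.

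The vector $Z-Z(0)$ lies in the row space of $A$. As long as $\|X\|_\infty\le2$, (13) therefore gives
$$0=\langle Z-Z(0),h'\rangle\ge\tfrac L2\big(\|h_{\mathcal S^c}\|_1-\delta\big)-\tfrac32L\|h''\|_1-3L\|h'_{\mathcal S}\|_1.$$
Thus $\|h'\|_1\le\delta+4\|h''\|_1+7\|h'_{\mathcal S}\|_1$, and so
$$\|h\|_1\le2\delta+9\|h''\|_1\le2\delta+(mn)^{23}\sqrt F\le(mn)^{-10}.\tag{30}$$
By continuity, $\|X\|_\infty\le2$ and (30) hold for all $t\ge\tau'$. With (29), this proves (7).

For (8), let $t\ge\max\{\tau',2\tau\}$. If $(mn)^{23}\sqrt{F(t)}\le\delta$, then (30) suffices. Otherwise (14), (30) and the monotonicity of $F$ give $D\le9L(mn)^{23}\sqrt F$ on $[\tau',t]$. So (15) applies on $[\tau,t]$ with $B=C(mn)^{23}T$, and (30) yields (8). Times in $[2\tau,\tau']$ are covered by (29). This proves Theorem 2. ∎

### Stage (ii) for Theorem 3: linear convergence

If $D(\tau)\le2\delta$, then $T_2\le\tau$ and the theorem follows from (19) and (22). Otherwise let $\tau'$ be the first time after $\tau$ at which $D=2\delta$, or $\|h\|_2^2=20\theta_1$, or $\|Z_{\mathcal S^c}\|_\infty=L/8$. The assumption on $\beta$ gives $kL\beta^{3/8}\le\epsilon$.

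*Step 1: Decrease of $D$.* On $[\tau,\tau']$ we have $\|h_{\mathcal S^c}\|_1\le\beta^{3/8}\delta\le D/2$. By (14), $2\delta\le D\le6L\sqrt k\|h\|_2$, and hence $\|h_{\mathcal S^c}\|_1\le\|h\|_2$. So $\omega(h/\|h\|_2)\le\sqrt{k/m}+2\eta$, and Lemma 5 applies. It gives $\|h\|_2^2\le4\theta_1$, and (15) holds with $B=12L\sqrt k$. In particular $\tau'-\tau\le72kL^2/\delta$. Therefore
$$\int_\tau^{\tau'}\|h\|_2^2\le2D(\tau)\le CL\sqrt k,\qquad\int_\tau^{\tau'}\|h_{\mathcal S^c}\|_1\le72kL^2\beta^{3/8}\le\epsilon L.\tag{31}$$

*Step 2: Off-support coordinates.* For $y$ supported on $\mathcal S$, let $e(y)=(\nabla F-\nabla f)(x^\star+y)$. By Lemma 4(d) and (16), $\|e(y)\|_\infty\le\epsilon/\sqrt k$ when $\|y\|_2\le1$. The map $e$ is a cubic polynomial with $e(0)=0$. The coefficients of a cubic in one variable are bounded by a constant times its maximum modulus on $[-1,1]$. So the linear part $Jy$ of $e(y)$ satisfies
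$$\|Jy\|_\infty\le\epsilon\|y\|_2/\sqrt k,\qquad\|e(y)-Jy\|_\infty\le\epsilon\|y\|_2^2/\sqrt k\qquad(\|y\|_2\le1).$$
By (6), $\nabla f(x^\star+y)$ is supported on $\mathcal S$ and equals $Hy+O(\|y\|_2^2)$ in Euclidean norm, where $H=2I_n+4x^\star x^{\star T}$. By Hölder's inequality,
$$\|\nabla F(X)-\nabla F(x^\star+h_{\mathcal S})\|_\infty\le C|Ah_{\mathcal S^c}|_4\le C\|h_{\mathcal S^c}\|_1.$$
Integrate these expansions and put $\bar y=\int_\tau^th_{\mathcal S}$. By (31),
$$Z(\tau)-Z(t)=(H+J)\bar y+r+r',$$
where $r$ is supported on $\mathcal S$, $\|r\|_2\le CL\sqrt k$ and $\|r'\|_\infty\le\epsilon L$.

On $\mathcal S$, the left side has Euclidean norm at most $3L\sqrt k$, while $\|H\bar y\|_2\ge2\|\bar y\|_2$ and $\|(J\bar y)_{\mathcal S}\|_2\le\epsilon\|\bar y\|_2$. Hence $\|\bar y\|_2\le CL\sqrt k$. The coordinates outside $\mathcal S$ then give $\|Z_{\mathcal S^c}(t)\|_\infty\le L/16+\epsilon L<L/8$.

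Thus $D(\tau')=2\delta$ and $T_2\le\tau'$. This proves (9), and (10) follows from (15) and (19).

*Step 3: The linear rate.* For $T_1\le t\le\tau'$, Lemma 5 and (15) give $\|h\|_2\le48L\sqrt k/(t-\tau)\le x^\star_{min}/2$. By (14), $D\le2\|h\|_2^2/x^\star_{min}\le x^\star_{min}$. Therefore $\dot D\le-\|h\|_2^2/2\le-x^\star_{min}D/4$, which proves (11). ∎

## D Proofs of the supporting lemmas

### Proof of Lemma 4

*Step 1: Truncated moments.* For $\omega\in[\eta,1]$, let $\mathcal T_\omega=\{x:\|x\|_2\le2,\ \omega(x)\le\omega\}$. By the definition of $\omega(\cdot)$, its Gaussian width is at most $C\omega\sqrt m$.

For $x^1,\dots,x^4\in\mathcal T_\omega$ and a standard Gaussian vector $a$, put $U=(a^Tx^r)_{r\le4}$ and $R=\|U\|_2$. If $\varphi:\mathbb R^4\to\mathbb R$ is $b$-Lipschitz and $\varphi(0)=0$, then the $\psi_2$ increments of $\varphi(U)$ are at most $Cb$ times the Euclidean increments of $(x^1,\dots,x^4)$. By the majorizing measures theorem, the class of these functions has $\Gamma\le Cb\omega\sqrt m$, in the notation of Theorem 8.

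Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. Put $\chi_{-1}=0$, $\chi_0=\chi(R)$ and $\chi_j=\chi(R/2^j)-\chi(R/2^{j-1})$ for $j\ge1$. Write a monomial $q$ of degree four in $U$ as $q'q''$, with factors of degree two. Then
$$q\chi_j=\big[q'\chi_j\big]\,\big[q''(\chi_{j-1}+\chi_j+\chi_{j+1})\big].$$
Both factors are $C2^j$-Lipschitz, vanish at $0$, and have $L_5$ norm at most $C8^{-j}$ by the Gaussian tail of $R$. Theorem 8 gives $|(\hat{\mathbb E}-\mathbb E)q\chi_j|\le C(4^j\omega^2+4^{-j}\omega)$.

We sum over $j$. We also apply Theorem 8 with both factors equal to $(R-M/2)_+$. The results are
$$|(\hat{\mathbb E}-\mathbb E)\,q\chi(R/M)|\le C(\omega+M^2\omega^2),\qquad\hat{\mathbb E}R^2\mathbf 1_{R>M}\le C(\omega^2+e^{-cM^2}).\tag{32}$$
A union bound over $O(\lambda^2)$ events makes (32) hold for all powers of two $M\in[1,m]$ and $\omega\in[\eta,1]$. After rounding, it holds for every $\omega\in[\eta,1]$. We also require $\|Aw\|_\infty\le C\sqrt\lambda$ for $w\in\mathcal V$, and $\max_j\|(A_j)_{\mathcal S}\|_2^2\le C(k+\lambda)$. The total failure probability is at most $Cn^{-10}$.

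*Step 2: Removing the truncation.* Take $M\asymp\bar\omega^{-1/2}$ and $\psi=1-\chi(R/M)$. Since $\mathbb E|q|\psi\le Ce^{-cM^2}\le C\bar\omega$, (32) gives
$$(\hat{\mathbb E}-\mathbb E)q=\hat{\mathbb E}q\psi+O(\bar\omega),\qquad\hat{\mathbb E}R^2\psi\le C\bar\omega^2,\qquad\hat{\mathbb E}\psi\le C\bar\omega^3.\tag{33}$$
Taking all four vectors equal to $x$ proves (a). It also proves (d), since there $u_j^2\le C(k+\lambda)$ for all $j$.

Next apply (32) to four copies of $x^r$, with $\omega=\omega(x^r)$ and a threshold $M'\asymp\bar\omega^{-1/4}$. For $\psi'=1-\chi(2|u_r|/M')$, it gives
$$\hat{\mathbb E}u_r^4\psi'\le P(x^r)+C\omega(x^r)+Ce^{-cM'^2}.$$
Since $u_r^4\psi\le u_r^4\psi'+M'^4\psi$, we obtain from (33)
$$\hat{\mathbb E}u_r^4\psi\le P(x^r)+C\omega(x^r)+C\bar\omega^2.$$
Hölder's inequality with the weight $\psi$ in (33) now proves (b).

For the first bound in (c), use $\|u_4\|_\infty\le C\sqrt\lambda$ and
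$$\hat{\mathbb E}|u_1u_2u_3|\psi\le(\hat{\mathbb E}u_1^4\psi)^{1/4}(\hat{\mathbb E}u_2^4\psi)^{1/4}(\hat{\mathbb E}R^2\psi)^{1/2}.$$
For the second, use $|u_1u_2u_3u_4|\le C\lambda R^2$. ∎

### Proof of Lemma 5

Let $r=\|h\|_2$, $g=Ah/r$ and $b_j=r^j\,\hat{\mathbb E}g^jv^{4-j}$. Then
$$\langle\nabla F(x),h\rangle=2b_2+3b_3+b_4,\qquad F(x)=b_2+b_3+b_4/4.$$
Lemma 4(c) gives $\hat{\mathbb E}g^2v^2\ge1-C\sqrt{\theta_1}$ and $|\hat{\mathbb E}g^3v|\le C+C(\theta_1\hat{\mathbb E}g^4)^{1/2}$. For small $\theta_1$, it follows that $b_2\ge r^2/2$ and
$$|b_3|\le Cr^3+C\sqrt{\theta_1}\,r\sqrt{b_4}\le(b_2+b_4)/8.$$
Substituting these two bounds gives the claims. ∎

### Proof of Lemma 6

Write $\omega=\omega(x)\le\theta_0\rho^2$. Lemma 4(a), (b) and Young's inequality give
$$(\hat{\mathbb E}-\mathbb E)u^4=P+O(\omega),\qquad|(\hat{\mathbb E}-\mathbb E)u^jv^{4-j}|\le P/30+C\omega\quad(0\le j\le3).\tag{34}$$
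Since $\mathbb EG=\rho^2-\kappa^2/12$, we get
$$G+\kappa^2/12+P/5\le\rho^2+C\omega\le\tfrac43\rho^2.$$
This gives the last four bounds in (17). The first follows because $\|x\|_2=2$ would force $\kappa=11>4\rho$. Next, $4G+Q=\hat{\mathbb E}u^2v^2-1/3$ and $\mathbb Eu^2v^2=\|x\|_2^2+2\rho^2$. So the left side of (18) is at most $P/10+C\omega\le\rho^2$.

Let $b=\|x\|_2^2-\rho^2\in[0,4]$, so that $\|h\|_2^2=b+(1-\rho)^2\le9$. By (6),
$$\begin{aligned}\langle\nabla f(x),h\rangle&=\kappa^2/3+\kappa(1/3-\rho)+2\rho(1-\rho)\\&=3\rho(1+\rho)(1-\rho)^2+(6\rho^2-3\rho-1)b+3b^2.\end{aligned}$$

- If $\rho\le1/3$, the first expression is at least $2\rho/3$, because $\kappa\ge-4\rho$.
- If $1/3\le\rho\le4/5$, it is at least $2\rho(1-\rho)-\frac34(\rho-1/3)^2\ge1/7$.
- If $\rho\ge4/5$, the second expression is at least $\frac25\|h\|_2^2$.

Thus $\langle\nabla f(x),h\rangle\ge c\rho\|h\|_2^2$ in all cases.

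We have $f=b+\frac34(\|x\|_2^2-1)^2$ and $|1-\rho|\le|1-\rho^2|\le b+|\|x\|_2^2-1|$. Hence $\|h\|_2^2/9\le f\le C\|h\|_2^2$. By (34),
$$f-C\omega\le F\le f+P+C\omega,\qquad\langle\nabla F,h\rangle\ge\langle\nabla f,h\rangle+P/2-C\omega.$$
Consequently $\langle\nabla F,h\rangle\ge c\rho F-C\theta_0\rho$ and $\|h\|_2^2\le9F+C\theta_0$. Choosing $\theta_0$ small in terms of $\theta_1$ completes the proof. ∎

### Proof of Lemma 7

Let $n'=n-k$. For $z\in\mathbb R^{n'}$, let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the moduli of its entries, and put $\sigma_s(z)=\frac1s\sum_{i\le s}z_{(i)}$. This is a norm, and $\sigma_s(z)\le\|z\|_2/\sqrt s$. Let $\bar\sigma_s=\mathbb E\sigma_s(g)$ for a standard Gaussian vector $g\in\mathbb R^{n'}$.

*Step 1: Gaps between order statistics.* The function $\Lambda(y)=-\log\mathbb P(|g_1|>y)$ satisfies $\Lambda'(y)\le1+y$, and the variables $\Lambda(|g_i|)$ are independent standard exponentials. Let $i\le s\le n'/2$. By Rényi's representation of exponential order statistics, $V_i=\Lambda(g_{(i)})-\Lambda(g_{(i+s)})$ has the law of $\sum_{r=i}^{i+s-1}\mathcal E_r/r$, with independent standard exponentials $\mathcal E_r$. By concavity, $\mathbb E\sqrt{V_i}\ge\mathbb E\sqrt{\mathcal E_1/2}\ge1/2$.

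Since $V_i\le(g_{(i)}-g_{(i+s)})(1+g_{(1)})$, the Cauchy–Schwarz inequality gives $\mathbb E(g_{(i)}-g_{(i+s)})\ge c/\sqrt\lambda$. Averaging over $i\le s$ shows $\bar\sigma_s-\bar\sigma_{2s}\ge c/\sqrt\lambda$. As $\bar\sigma_s\le C\sqrt\lambda$, we obtain
$$\bar\sigma_{2s}\le(1-c/\lambda)\,\bar\sigma_s.\tag{35}$$

*Step 2: Uniformity in $\xi$.* The set $\{\xi:|\xi|_{4/3}\le1\}$ has Gaussian width at most $2m$ and Euclidean radius $m^{3/4}$. Let $z\in\mathbb R^{n'}$ consist of the off-support coordinates of $A^T\xi/m$. By Theorem 9, the supremum of $|\sigma_s(z)-\bar\sigma_s\|\xi\|_2/m|$ over this set has mean at most $C/\sqrt s$. The supremum is an $m^{-1/4}s^{-1/2}$-Lipschitz function of $A$. By Gaussian concentration and a union bound, it is at most $C/\sqrt s$ for every $s$, with probability at least $1-Cn^{-10}$. By homogeneity and (35), for all $\xi$ and all $s\le n'/2$,
$$z_{(2s)}\le\sigma_{2s}(z)\le(1-c/\lambda)z_{(1)}+C|\xi|_{4/3}/\sqrt s.\tag{36}$$

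*Step 3: Returning to $x$.* The off-support entries of $x$ are $\beta\sinh z_i$. If $z_{(1)}\le L/2$, then $\|x_{\mathcal S^c}\|_1\le\delta$. Otherwise take $s=\lceil(C'\lambda|\xi|_{4/3}/L)^2\rceil$ with $C'$ large. If $2s>n'$, the claim follows from the Cauchy–Schwarz inequality. If $2s\le n'$, then (36) gives
$$z_{(2s)}\le z_{(1)}-cL/(4\lambda)\le z_{(1)}-\log n.$$
Since $\sinh(a-b)\le e^{-b}\sinh a$ for $0\le b\le a$, each entry of $x_{\mathcal S^c}$ outside the $2s$ largest has modulus at most $\|x_{\mathcal S^c}\|_\infty/n$. Therefore $\|x_{\mathcal S^c}\|_1\le(\sqrt{2s}+1)\|x_{\mathcal S^c}\|_2$. ∎

## E Technical lemmas

For a class $\mathcal F$ of functions on a probability space, let $d(\mathcal F)=\sup_{\phi\in\mathcal F}\|\phi\|_{L_5}$ and
$$\Gamma(\mathcal F)=\gamma_2(\mathcal F,\psi_2)+\sqrt\lambda\,\sup_{\phi\in\mathcal F}\|\phi\|_{\psi_2}.$$
Here $\psi_2$ is the sub-Gaussian norm and $\gamma_2$ is Talagrand's functional. The majorizing measures theorem [14, Theorem 1.3] bounds $\gamma_2$ of a subset of Euclidean space by a constant times its Gaussian width.

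**Theorem 8** ([14, Theorem 1.13], with $q=5$, $u=8$ and $2^{s_0}\asymp\lambda$). *For classes $\mathcal F,\mathcal F'$ and $m$ independent samples, with probability at least $1-2e^{-12\lambda}$, all $\phi\in\mathcal F$ and $\phi'\in\mathcal F'$ satisfy*
$$|(\hat{\mathbb E}-\mathbb E)\phi\phi'|\le C\,\frac{\Gamma(\mathcal F)\Gamma(\mathcal F')}m+C\,\frac{d(\mathcal F)\Gamma(\mathcal F')+d(\mathcal F')\Gamma(\mathcal F)}{\sqrt m}.$$

**Theorem 9** (Schechtman; see [15, Theorem 11.1.5]). *Let $B$ be a matrix with independent $\mathcal N(0,1)$ entries, let $\sigma$ be a norm with $\sigma\le b\|\cdot\|_2$, and let $g$ be a standard Gaussian vector. For every bounded set $\mathcal T$,*
$$\mathbb E\sup_{\xi\in\mathcal T}|\sigma(B\xi)-\mathbb E\sigma(B\xi)|\le Cb\,\mathbb E\sup_{\xi\in\mathcal T}|\langle g,\xi\rangle|.$$

**Theorem 10** ([16]). *The smallest singular value of a $d\times d$ matrix with independent $\mathcal N(0,1)$ entries is less than $\zeta$ with probability at most $C\zeta\sqrt d$.*

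Adding rows or columns cannot decrease the $d$-th largest singular value. The same bound therefore holds for the smallest non-zero singular value of $A$, with $d=\min\{m,n\}$.
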